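# Weighted Graph Clustering against an Arbitrary Independent Background

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider graph clustering when each observation (edge or no-edge) has its own level of uncertainty. Chen, Lim and Xu showed that a weighted convex program recovers the clusters if all of them are large and the whole graph follows their random model. We prove a guarantee for one cluster at a time. The pairs that touch the cluster must follow the model, independently of the other pairs. The rest of the graph, which we call the background, is otherwise arbitrary and may contain almost all of the nodes. Our polynomial-time algorithm adds a log-determinant term to the weighted objective and rounds the solution by a robust vote. The main theorem covers all bounded weights and all distributions of the error probability $P$. With the best weights, it exactly recovers every such cluster of size at least $K$ among $n$ nodes once $\mathbb E(1-2P)^2\gtrsim n/K^2+(\log n)/K$. This removes a logarithmic factor from the known guarantee for backgrounds made of small clusters. For general independent backgrounds, the unregularized program can need $n/K$ times more information.

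## 1. Introduction

The task in graph clustering is to find groups of related nodes from noisy reports on which pairs are similar. These reports often differ in reliability. In crowdsourcing, for example, one pair may be judged by many workers and another by none. Chen, Lim and Xu (2014) modeled this by drawing an error probability $P$ independently for each pair. They gave the pair a weight $B=f(P)\in[0,b]$ and solved a weighted convex program. Their main theorem guarantees exact recovery if

$$
\mathbb E[(1-2P)B]\ \gtrsim\ \frac{b\log n+\sqrt{\mathbb E[B^2]\,n\log n}}{K},\tag{1}
$$

where $K$ is the size of the *smallest* cluster.

This is a statement about the whole graph, and it says nothing if a single cluster is too small. Yet a data set may contain a few well-formed clusters next to a large remainder that follows no clustering model. The remainder may have small or overlapping groups, dependent errors, or wrong confidence levels. We ask whether a well-formed cluster can still be recovered with no additional information.

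**Our contributions:**

We show that it can, provided the observations on pairs touching the cluster are independent of the remainder. Every such cluster of size at least $K$ is recovered exactly in polynomial time under (1), and even with $n\log n$ reduced to $n+K\log n$. If all clusters have size at least $K$, we recover the entire clustering.

The algorithm has to change. The original program can use the nodes outside a cluster to fit the noise on the cluster's boundary, and we prove that this can cost a factor $n/K$. A log-determinant term prevents this overfitting. With it, a node that carries only fresh noise changes the optimal value by a small amount, whatever the rest of the graph is. Our analysis applies this fact one node at a time.

Unlike the original theorem, ours does not say that the optimum of the program is integral. Exact recovery comes after rounding.

### 1.1. Related Work

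**Planted partition and weighted models:** Lim, Chen and Xu (2017) extended (1) to general pairwise labels. For the unweighted model with equal cluster sizes, Chen and Xu (2016) obtained the dependence $n+K\log n$. Guo, Fang and Lu (2026) found the sharp tightness boundary of a semidefinite relaxation with logarithmically many equal clusters. All of these results assume a block model for the entire graph.

**Small clusters:** Ailon, Chen and Xu (2013) recovered large clusters in the presence of small ones, assuming a gap in the sizes. Mukherjee, Peng and Zhang (2023) and Zurek and Chen (2024) removed the gap. The latter work is closest to ours. With edge probabilities $p>q$, it recovers clusters of size $K$ when $(p-q)^2K^2\gtrsim pn\log n$, provided the remainder is also a block model. We need only $(p-q)^2K^2\gtrsim p(n+K\log n)$ and no model for the remainder. Zurek and Chen also allow certain adaptive monotone changes to the graph, which we do not treat.

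**Adversarial backgrounds:** Cai and Li (2015) allow a small number of arbitrary nodes. Following Feige and Kilian (2001), other work lets an adversary choose the whole background after seeing the noise. This adversary is stronger than the one in our main theorem. Charikar, Steinhardt and Valiant (2017) obtain approximate list recovery against it in polynomial time. In our notation, they need $\mathbb E(1-2P)^2$ of order $n^2/K^3$, up to a logarithm. Steinhardt, Charikar and Valiant (2018) reach $n/K^2$, up to a logarithm, without an efficient algorithm. For a clique in a dense graph, efficient algorithms work near $K=\sqrt n$ (Buhai et al., 2023; Błasiok et al., 2024). For sparse or weak observations, we know of no earlier efficient algorithm at order $n/K^2$, even for an independent background.

**Techniques:** Christiano (2014) used a log-determinant regularizer of the same form in online learning. Converting objective value into entrywise error follows Guédon and Vershynin (2016). Leave-one-out arguments appear in Abbe et al. (2020) and Zurek and Chen (2024). Our rounding treats the rows of the graph as samples, as in Charikar et al. (2017), and uses the spectral filter for robust mean estimation (Diakonikolas et al., 2017; Steinhardt et al., 2018).

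## 2. Problem Setup and Algorithms

### 2.1. Model

We observe a symmetric matrix $A\in\{0,1\}^{n\times n}$ and symmetric weights $B_{ij}$. Set

$$W_{ij}=B_{ij}(2A_{ij}-1)\quad(i\ne j),\qquad W_{ii}=0.$$

Fix a distribution $\mathbb Q$ on $[0,1/2]$ and a weight function $f$ with values in $[0,b]$. Both may depend on $n$. For a fixed set $C\subseteq[n]$, the *background* of $C$ is the submatrix of $W$ on $[n]\setminus C$. We call $C$ a *planted cluster* if two conditions hold.

1. Each pair $\{i,j\}$ that meets $C$ has an error probability $P_{ij}\sim\mathbb Q$ and the weight $B_{ij}=f(P_{ij})$. Given $P_{ij}$, the observation $A_{ij}$ differs from $\mathbf 1\{i,j\in C\}$ with probability $P_{ij}$.
2. The variables $(P_{ij},A_{ij})$ on these pairs are independent of one another and, jointly, of the background.

Nothing else is assumed about the background. Its entries may be dependent and need not be bounded by $b$. In the model of Chen, Lim and Xu (2014), every cluster is a planted cluster.

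For $P\sim\mathbb Q$ and $B=f(P)$, write

$$m=\mathbb E[(1-2P)B],\qquad \sigma^2=\mathbb E[B^2],\qquad h=\mathbb E(1-2P)^2.$$

We assume $m>0$. The expected row of a node in a planted cluster then determines that cluster, so distinct planted clusters are disjoint.

### 2.2. Our Algorithm

The algorithm has one parameter $\lambda>0$. It first solves the convex program

$$
\begin{aligned}
\max_Y\quad&\langle W,Y\rangle+\lambda\log\det(I+Y)\\
\text{s.t.}\quad&Y\succeq0,\qquad Y_{ii}=1,\qquad Y_{ij}\ge0\quad\forall i,j.
\end{aligned}\tag{2}
$$

Let $\hat Y$ be any feasible point whose value is within $\lambda$ of the optimum. All its entries lie in $[0,1]$.

To round $\hat Y$, we let the members of a candidate cluster vote on every node. A plain average is unsafe, because one background node among the voters can dominate it. We therefore filter the voters first. Let $x_l\in\mathbb R^n$ be row $l$ of $W$.

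**Procedure $\mathrm{Vote}(S)$.** Start from $w=\mathbf 1_S$ and repeat the following steps.

1. If $w=0$, return $\emptyset$. Otherwise compute
$$\mu=\frac{\sum_lw_lx_l}{\sum_lw_l},\qquad \Sigma=\sum_lw_l(x_l-\mu)(x_l-\mu)^\top.$$
2. If $\|\Sigma\|\le4\lambda^2$, return $\{j:\mu_j>0\}$.
3. Take a top unit eigenvector $u$ of $\Sigma$ and put $a_l=\langle x_l-\mu,u\rangle^2$. Multiply each positive $w_l$ by $1-a_l/a_{\max}$, where $a_{\max}=\max\{a_l:w_l>0\}$.

Step 3 sets at least one positive weight to zero, so it runs at most $n$ times.

For each node $i$, start from $\{j:\hat Y_{ij}>1/2\}$ and apply $\mathrm{Vote}$ successively $\lceil\log_2n\rceil$ times. Call the result $D_i$. The output is the partition in which distinct nodes $i,j$ share a block exactly when $D_i=D_j$ and this set contains both of them. The whole algorithm runs in polynomial time.

## 3. Theoretical Guarantees

Throughout, w.h.p. means with probability at least $1-n^{-10}$, and $\lesssim$ hides a universal constant. Proofs not given here are in the appendix.

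### 3.1. Main Theorem

For a target size $K\le n$, define

$$\tau=b\log n+\sigma\sqrt{n+K\log n}.$$

**Theorem 1.** *There is a universal constant $c_1\ge1$ such that the following holds with $c_0=600c_1$. Suppose*

$$
\mathbb E[(1-2P)B]\ \ge\ c_0\,\frac{b\log n+\sqrt{\mathbb E[B^2]\,(n+K\log n)}}{K},\tag{3}
$$

*and choose any $\lambda$ with $c_1\tau\le\lambda\le Km/600$. Then w.h.p., for every planted cluster $C$ with $|C|\ge K$:*

*(a) every node $i\in C$ satisfies $\sum_{j=1}^n|\hat Y_{ij}-\mathbf 1\{j\in C\}|\le30\lambda/m$;*

*(b) $C$ is a block of the output partition.*

**Remark 1.** Up to the constant, (1) implies (3). Here $K$ is chosen by the user and need not be the smallest cluster size. We make no claim about the other blocks of the output.

**Remark 2.** Apart from independence, the proof uses only three properties of the entries $W_{ij}$ on pairs meeting $C$. They are bounded by $b$ in absolute value, their variances are at most $\sigma^2$, and their means are $m$ inside $C$ and $-m$ across its boundary.

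### 3.2. Optimal Weighting and Lower Bounds

The weight $B=1-2P$ has $m=\sigma^2=h$ and allows $b=1$. Substituting into (3) gives the following.

**Corollary 1.** *With the weights $B=1-2P$ and $\lambda=c_1\tau$, the algorithm w.h.p. recovers every planted cluster of size at least $K$, provided that, for a universal constant $c_2$,*

$$h\ \ge\ c_2\Big(\frac n{K^2}+\frac{\log n}K\Big).\tag{4}$$

By Cauchy–Schwarz, every weight function has $m^2\le h\sigma^2$. So if any weights satisfy (3), then (4) holds up to the constant.

The second term of (4) cannot be improved in general, even when the background is benign.

**Proposition 1.** *Suppose $P\ge1/4$ almost surely, $2\le K\le n/2$, and all nodes outside $C$ are singleton clusters of the model. If $h\le(\log n)/(20K)$ and $n$ is large, then for every estimator of the partition there is a set $C$ of size $K$ that it misses with probability at least $1/2$.*

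For the first term there is computational evidence. When $P$ is deterministic and at least $1/4$, the same instance is the planted dense subgraph problem. Schramm and Wein (2022) show that low-degree polynomials cannot estimate the planted set when $h$ is polynomially smaller than $n/K^2$. We do not claim that this term is needed for every $\mathbb Q$.

### 3.3. Consequences

#### 3.3.1. Small Clusters and Partial Observations

Suppose each pair is observed with probability $\rho$, and an observation is wrong with probability $(1-\gamma)/2$. Then $h=\rho\gamma^2$. Whatever the sizes of the other clusters, all clusters of size at least $K$ are recovered once

$$\rho\gamma^2\gtrsim n/K^2+(\log n)/K.$$

Remark 2 also covers the stochastic block model with known edge probabilities $p>q$. Take $W_{ij}=A_{ij}-(p+q)/2$, $m=(p-q)/2$, $\sigma^2=p$ and $b=1$.

**Corollary 2.** *In the stochastic block model with known $p>q$ and arbitrary cluster sizes, the algorithm w.h.p. recovers all clusters of size at least $K$, provided that, for a universal constant $c_3$,*

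$$(p-q)^2K^2\ge c_3\,p\,(n+K\log n).$$

The hypothesis implies $(p-q)K\ge c_3\log n$, which accounts for the term $b\log n$ in (3). It improves the condition of Zurek and Chen (2024) by a factor of order $\min\{\log n,\,n/K\}$.

#### 3.3.2. The Role of Regularization

The semidefinite program of Chen, Lim and Xu (2014) maximizes $\langle W,Y\rangle$ subject to $Y\succeq0$ and $0\le Y_{ij}\le1$. It can fail even when the background is simply unobserved.

**Proposition 2.** *There is a universal $c>0$ with the following property. Let $P\equiv(1-\gamma)/2$ with $\gamma\le1/2$, and let $B\equiv1$. Let $C$ be a planted cluster of size $K\le cn$ whose background is zero. Suppose (3) holds and $\gamma K^{3/2}\le cn$. Then w.h.p. every optimum of the unregularized program satisfies*

$$\sum_{i,j\in C}(1-Y_{ij})\ge cK^2.$$

Here $h=\gamma^2$. For $n^{2/3}\le K\le n/\log n$, our algorithm succeeds at $h\asymp n/K^2$, while the unregularized program makes errors of constant average size up to $h\asymp n^2/K^3$.

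#### 3.3.3. Dependent Backgrounds

Without independence from the background, the same algorithm gives exact recovery within a list, under a stronger condition.

**Proposition 3.** *Suppose the pairs meeting a fixed set $C$ with $|C|\ge K$ follow the model independently of one another, and an adversary who sees them chooses the background. If*

$$c_1\tau\le\lambda\le\frac{Km}{600}\sqrt{K/n},$$

*then w.h.p. $C$ is one of the sets $D_1,\dots,D_n$.*

With the weights of Corollary 1, such a $\lambda$ exists when $h\gtrsim n^2/K^3+n\log n/K^2$.

## 4. Conclusion

A large cluster can be recovered exactly from assumptions on the pairs that touch it alone, as long as those pairs are independent of the rest of the graph. The sufficient condition is weaker than the one Chen, Lim and Xu obtained when the entire graph follows the model. We leave open whether order $n/K^2$ can be reached efficiently, for weak observations, when the background depends on the noise.

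## Appendix A. Proof of Theorem 1

We use three standard inequalities. Each holds with probability at least $1-n^{-16}$.

* **(T1)** (Freedman, 1975.) Consider a sum of martingale differences that are bounded by $R$ and have total conditional variance at most $v$. Its absolute value is $\lesssim\sqrt{v\log n}+R\log n$. This includes Bernstein's inequality.
* **(T2)** (Talagrand's inequality; Klein and Rio, 2005.) Let $X_j$ be independent centered vectors with $\|X_j\|\le R$ and $\sum_j\mathbb E\langle X_j,u\rangle^2\le v$ for all unit $u$. Then
$$\Big\|\sum_jX_j\Big\|\lesssim\mathbb E\Big\|\sum_jX_j\Big\|+\sqrt{v\log n}+R\log n.$$
* **(T3)** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13.) Consider a symmetric $n\times n$ matrix with independent centered entries on and above the diagonal, bounded by $R$ and of variance at most $\sigma^2$. Its operator norm is $\lesssim\sigma\sqrt n+R\sqrt{\log n}$.

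Over all planted clusters we invoke them at most $n^6$ times, so all invocations succeed together w.h.p. We take $c_1$ large enough that every quantity shown to be $\lesssim\tau$ is at most $\lambda$. Since $m\le b$, condition (3) gives $K\ge600\log n$.

Fix a planted cluster $C$ with $|C|\ge K$, and put $s=2\mathbf 1_C-\mathbf 1$. Define symmetric matrices $M$ and $\Xi$ by

$$M_{ij}=ms_j,\qquad \Xi_{ij}=W_{ij}-ms_j\qquad(i\in C,\ j\neq i),$$

with zeros on the diagonal and on the background. Up to symmetry, the entries of $\Xi$ are independent and centered. They are bounded by $2b$ and have variance at most $\sigma^2$.

For a symmetric matrix $H$ of any order, let

$$\Phi_H(Y)=\langle H,Y\rangle+\lambda\log\det(I+Y).$$

Let $F(H)$ be its maximum under the constraints of (2), with $F=0$ for the empty matrix. By strict concavity the maximizer $Y_H$ is unique. For a vector $z$, write

$$H[z]=\begin{pmatrix}H&z\\z^\top&0\end{pmatrix}.$$

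### A.1. Adding One Node

**Lemma 1.** *For all $H$ and $z$,*

$$F(H[z])\le F(H)+\lambda+\frac2\lambda\,z^\top(I+Y_H)z.\tag{5}$$

*If $y$ is a convex combination of columns of $Y_H$, then*

$$F(H[z])\ge F(H)+2\langle z,y\rangle.\tag{6}$$

*Proof.* Let $H$ have order $N$. Put $R=I+Y_H$, $a=z^\top Rz/\lambda^2$ and

$$S=\begin{pmatrix}R^{-1}&-z/\lambda\\-z^\top/\lambda&1+a\end{pmatrix}.$$

The Schur complement of $R^{-1}$ in $S$ equals $1$. Hence $S\succ0$ and $\det S=1/\det R$.

Take any feasible $Y=\begin{pmatrix}Y'&y'\\y'^\top&1\end{pmatrix}$. Applying $\log t\le t-1$ to the eigenvalues of $S^{1/2}(I+Y)S^{1/2}$ gives

$$
\begin{aligned}
\log\det(I+Y)&\le\log\det R+\langle S,I+Y\rangle-(N+1)\\
&=\log\det R+\langle R^{-1},Y'-Y_H\rangle-\frac2\lambda\langle z,y'\rangle+1+2a.
\end{aligned}
$$

Multiply by $\lambda$ and add $\langle H,Y'\rangle+2\langle z,y'\rangle$. The terms in $y'$ cancel, leaving

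$$\Phi_{H[z]}(Y)\le F(H)+\langle H+\lambda R^{-1},\,Y'-Y_H\rangle+\lambda+2\lambda a.$$

The matrix $H+\lambda R^{-1}$ is the gradient of $\Phi_H$ at its maximizer, and $Y'$ is feasible. The inner product is therefore nonpositive, which proves (5).

For (6), border $Y_H$ with the vector $y$ and the diagonal entry $1$, and call the result $Y$. If $y$ is a column of $Y_H$, this duplicates a node, so $Y$ is feasible. By convexity it is feasible in general. Since $I+Y\succeq I$, the Schur complement of $I+Y_H$ in $I+Y$ is at least $1$. Thus $\det(I+Y)\ge\det(I+Y_H)$, and (6) follows. ∎

The matrix $Y_H$ in (5) does not depend on $z$. We next split a fresh noise vector into a part that is small in every coordinate and a part for which (5) is small.

**Lemma 2.** *Let $Y$ be a fixed feasible matrix of order $N\le n$. Let $\Pi$ project onto its eigenvectors with eigenvalues greater than $K$. Let $\xi\in\mathbb R^N$ have independent centered entries, bounded by $2b$ and of variance at most $\sigma^2$. Put $g=\Pi\xi$ and $z=\xi-g$. With probability at least $1-(n+1)n^{-16}$,*

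$$\|g\|_\infty\le m/2,\qquad z^\top(I+Y)z\le\lambda^2.$$

*Proof.* Since $0\preceq\Pi\preceq Y/K$, we have $\sum_l\Pi_{jl}^2=\Pi_{jj}\le1/K$ and $|\Pi_{jl}|\le1/K$. By (T1),

$$K|g_j|\lesssim\sigma\sqrt{K\log n}+b\log n\le\tau.$$

Hence $|g_j|\le\lambda/K\le m/2$.

Next let $Q=(I-\Pi)(I+Y)$. Then $0\preceq Q\preceq I+Y$, so $Q_{jj}\le2$. Also $\|Q\|\le K+1$ and $z^\top(I+Y)z=\|Q^{1/2}\xi\|^2$. Apply (T2) to $X_j=\xi_jQ^{1/2}e_j$, using

$$R=2\sqrt2\,b,\qquad v=\sigma^2(K+1),\qquad\mathbb E\|Q^{1/2}\xi\|\le\sigma\sqrt{\operatorname{tr}Q}\le\sigma\sqrt{2n}.$$

This gives $\|Q^{1/2}\xi\|\lesssim\tau$. ∎

When $Y=Y_H$, the conclusion of Lemma 2 and (5) give

$$F(H[z])\le F(H)+3\lambda.\tag{7}$$

### A.2. The Average Row

Fix $i\in C$. Let $W'$ and $M'$ be $W$ and $M$ with row and column $i$ deleted. Put $C'=C\setminus\{i\}$, $k'=|C'|$ and $Y'=Y_{W'}$. Write $Y'_l$ for column $l$ of $Y'$.

**Lemma 3.** *Outside the failure events of (T1) and (T2),*

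$$\frac1{k'}\sum_{l\in C'}\|Y'_l-\mathbf 1_{C'}\|_1\le\frac{8\lambda}m.$$

*Proof.* List $C'$ as $l_1,\dots,l_{k'}$, and let $H_0$ be the background of $C$. We add the nodes of $C'$ to it one at a time.

Let $\xi_t$ consist of the entries of $\Xi$ between $l_t$ and the nodes of $([n]\setminus C)\cup\{l_1,\dots,l_{t-1}\}$. Let $\Pi_t$ be the projection of Lemma 2 for $Y_{H_{t-1}}$. Define

$$z_t=(I-\Pi_t)\xi_t,\qquad H_t=H_{t-1}[z_t].$$

The matrix $H_{t-1}$ is a function of $H_0,\xi_1,\dots,\xi_{t-1}$, and $\xi_t$ is independent of these. So Lemma 2 applies conditionally at every step. Writing $H=H_{k'}$ and summing (7),

$$F(H)\le F(H_0)+3\lambda k'.\tag{8}$$

Moreover $W'=H+M'+G$, where the symmetric matrix $G$ collects the vectors $\Pi_t\xi_t$. It is supported on the pairs meeting $C'$, and its entries are at most $m/2$ in absolute value.

Let $J'=\mathbf 1_{C'}\mathbf 1_{C'}^\top$, and let $\chi_t$ be the indicator of $\{l_1,\dots,l_{t-1}\}$. Then

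$$\langle H,J'\rangle=2\sum_t\langle\xi_t,(I-\Pi_t)\chi_t\rangle.$$

The vector $(I-\Pi_t)\chi_t$ is determined before $\xi_t$ is revealed and has norm at most $\sqrt{k'}$. Reveal the noise one entry at a time. The sum over $t$ is then a martingale with increments at most $2b\sqrt{k'}$ and total conditional variance at most $\sigma^2k'^2$. By (T1), $|\langle H,J'\rangle|/k'\lesssim\tau$, so $|\langle H,J'\rangle|\le\lambda k'$.

Let $Y^\circ$ be the block-diagonal matrix that is all ones on $C'$ and equals $Y_{H_0}$ on the background. It is feasible, and

$$\Phi_H(Y^\circ)\ge F(H_0)+\langle H,J'\rangle\ge F(H_0)-\lambda k'.$$

Optimality gives $\Phi_{W'}(Y')\ge\Phi_{W'}(Y^\circ)$. Together with (8), this yields

$$\langle M'+G,\,Y^\circ-Y'\rangle\le\Phi_H(Y')-\Phi_H(Y^\circ)\le4\lambda k'.$$

On pairs inside $C'$, the entries of $M'+G$ are at least $m/2$ and those of $Y^\circ-Y'$ are nonnegative. On pairs leaving $C'$, the former are at most $-m/2$ and the latter are nonpositive. Elsewhere $M'+G$ vanishes. The left side is thus at least $\frac m2\sum_{l\in C'}\|Y'_l-\mathbf 1_{C'}\|_1$. ∎

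### A.3. Every Row: Proof of Part (a)

Order the nodes so that $i$ is last, and restrict $s$ to the other nodes. Then $W=W'[ms+\xi]$, where $\xi$ is the noise in row $i$. This noise is independent of $W'$, so Lemma 2 applies conditionally with $Y=Y'$ and gives $\xi=g+z$. Put $a=ms+g$. Then

$$m/2\le s_ja_j\le3m/2\quad\text{for all }j\ne i.$$

Let $\pi=\mathbf 1_{C'}/k'$ and $y=Y'\pi$. Lemma 3 gives $\|y-\mathbf 1_{C'}\|_1\le8\lambda/m$. By Cauchy–Schwarz,

$$|\langle z,y\rangle|\le(z^\top Y'z)^{1/2}(\pi^\top Y'\pi)^{1/2}\le\lambda.$$

Let $\hat y$ be row $i$ of $\hat Y$ without its diagonal entry. Near-optimality of $\hat Y$ and (6) give

$$\Phi_W(\hat Y)\ge F(W')+2\langle a+z,y\rangle-\lambda.$$

In the other direction, (7) gives

$$\Phi_W(\hat Y)=\Phi_{W'[z]}(\hat Y)+2\langle a,\hat y\rangle\le F(W')+3\lambda+2\langle a,\hat y\rangle.$$

Hence $\langle a,y-\hat y\rangle\le2\lambda-\langle z,y\rangle\le3\lambda$. Since $\hat y$ has entries in $[0,1]$,

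$$\frac m2\|\mathbf 1_{C'}-\hat y\|_1\le\langle a,\mathbf 1_{C'}-\hat y\rangle\le\frac{3m}2\|\mathbf 1_{C'}-y\|_1+3\lambda\le15\lambda.$$

As $\hat Y_{ii}=1$, this proves part (a). ∎

### A.4. Rounding: Proof of Part (b)

Let $k=|C|$ and $\mu^*=k^{-1}\sum_{l\in C}x_l$. For every $j$, (T1) bounds the noise in $k\mu^*_j$ by a constant times $\sigma\sqrt{k\log n}+b\log n\le(k/K)\tau$. Therefore

$$s_j\mu_j^*\ge\frac{k-1}k\,m-\frac\lambda K\ge\frac m2\qquad\text{for all }j\in[n].\tag{9}$$

For $l\in C$ we have $x_l=ms-me_l+\Xi e_l$. By (T3) and $m\le b$, we have $m+\|\Xi\|\le\lambda$. A sum of squared deviations is smallest about the mean, so

$$\sum_{l\in C}\langle x_l-\mu^*,u\rangle^2\le\sum_{l\in C}\langle x_l-ms,u\rangle^2\le\lambda^2\qquad\text{for all unit }u.\tag{10}$$

Neither (9) nor (10) involves the background. The next lemma is deterministic.

**Lemma 4.** *Assume (9), (10) and $\lambda\le km/600$. If $d=|S\triangle C|\le k/10$, then $|\mathrm{Vote}(S)\triangle C|\le d/2$.*

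*Proof.* Put $\alpha=\sum_{l\in C}(1-w_l)$ and $\beta=\sum_{l\notin C}w_l$. Initially $\alpha+\beta=d$. We show that $\alpha+\beta\le d$ throughout the procedure, which also keeps $w$ nonzero.

Suppose this bound holds at the start of a pass, and let $\Lambda=\|\Sigma\|$. The identities $\sum_lw_l(x_l-\mu)=0$ and $\sum_{l\in C}(x_l-\mu^*)=0$ give

$$(k-\alpha)(\mu-\mu^*)=\sum_{l\notin C}w_l(x_l-\mu)-\sum_{l\in C}(1-w_l)(x_l-\mu^*).$$

By Cauchy–Schwarz and (10), the right side has norm at most

$$\sqrt{\beta\Lambda}+\sqrt\alpha\,\lambda\le\sqrt{d(\Lambda+\lambda^2)}.$$

Since $k-\alpha\ge0.9k$,

$$\|\mu-\mu^*\|^2\le\frac{5d(\Lambda+\lambda^2)}{4k^2}.\tag{11}$$

If the procedure reaches Step 3, then $\Lambda>4\lambda^2$. By (10) and (11),

$$\sum_{l\in C}w_la_l\le\lambda^2+k\|\mu-\mu^*\|^2\le\lambda^2+\frac{\Lambda+\lambda^2}8<\frac\Lambda2.$$

The sum of $w_la_l$ over all nodes equals $\Lambda$. So Step 3 removes more weight outside $C$ than inside, and $\alpha+\beta$ does not increase.

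At termination $\Lambda\le4\lambda^2$. By (9), each misclassified node $j$ has $|\mu_j-\mu_j^*|\ge m/2$. By (11), the number of such nodes is at most $25d\lambda^2/(km)^2\le d/2$. ∎

Let $i\in C$. By part (a), the set $\{j:\hat Y_{ij}>1/2\}$ differs from $C$ in at most $60\lambda/m\le k/10$ nodes. After $\lceil\log_2n\rceil$ applications of Lemma 4, fewer than one error remains. Thus $D_i=C$ for every $i\in C$, and all members of $C$ share a block. A node outside $C$ is not in $D_i$, so it cannot join that block. This proves Theorem 1. ∎

## Appendix B. Proofs of the Propositions

### B.1. Proposition 1

Fix a set $C_0$ of size $K-1$, and consider the hypotheses $C=C_0\cup\{j\}$ for $j\notin C_0$. There are at least $n/2$ of them, and a partition has at most one of these sets as a block.

Two hypotheses differ on $2(K-1)$ pairs. Even when the $P_{ij}$ are observed, their Kullback–Leibler divergence is

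$$2(K-1)\,\mathbb E\Big[(1-2P)\log\frac{1-P}P\Big]\le8Kh,$$

because $\log\frac{1-P}{P}\le\frac{1-2P}P\le4(1-2P)$. By Fano's inequality, the average error probability is at least

$$1-\frac{8Kh+\log2}{\log(n/2)},$$

which exceeds $1/2$ for large $n$. ∎

### B.2. Proposition 2

Here $m=\gamma$ and $\sigma=b=1$. W.h.p. three events hold:

* the inequalities (9);
* $\|\Xi\|\le c'\sqrt n$ for a universal $c'$, by (T3);
* at least a fifth of the $K(n-K)$ pairs leaving $C$ have $W_{ij}=1$, by Hoeffding's inequality and $P\ge1/4$.

We first construct a feasible point that fits the noise. With orthonormal vectors $e_0$ and $(e_i)_{i\in C}$, put

$$u_i=\frac{e_i+K^{-1/2}e_0}{\sqrt2}\quad(i\in C),\qquad u_j=\frac{e_0+K^{-1/2}\sum_{i\in C}W_{ij}e_i}{\sqrt2}\quad(j\notin C).$$

These vectors have norm at most $1$ and nonnegative inner products, so their Gram matrix is feasible. On pairs leaving $C$ its entries are $(1+W_{ij})/(2\sqrt K)$. On pairs inside $C$ they are $1/(2K)$. For $K\le n/2$, its objective value is therefore at least $n\sqrt K/5-K/2$.

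Now write an optimal $Y$ as the Gram matrix of vectors $v_j$ with $\|v_j\|\le1$. Let $\bar v$ be their average over $C$, and set

$$\theta^2=1-\|\bar v\|^2=K^{-2}\sum_{i,j\in C}(1-Y_{ij}).$$

Then $\sum_{i\in C}\|v_i-\bar v\|^2\le K\theta^2$. The pairs inside $C$ contribute at most $\gamma K^2+\|\Xi\|K$ to the objective. The pairs leaving $C$ contribute

$$2K\sum_{j\notin C}\mu_j^*\langle\bar v,v_j\rangle+2\sum_{i\in C,\,j\notin C}\Xi_{ij}\langle v_i-\bar v,v_j\rangle.$$

The first term is nonpositive by (9) and $Y_{ij}\ge0$. The second is at most $2\|\Xi\|\theta\sqrt{Kn}$. Comparing with the constructed point and dividing by $n\sqrt K$ gives

$$\frac15-\frac{\sqrt K}{2n}\le\frac{\gamma K^{3/2}}n+c'\sqrt{\frac Kn}+2c'\theta.$$

For a sufficiently small $c$, this forces $\theta^2\ge c$. ∎

### B.3. Proposition 3

The bounds (9), (10) and $\|\Xi\|\le\lambda$ do not involve the background, so they still hold w.h.p. Let $k=|C|$. Let $Y^\circ$ be the block-diagonal matrix that is all ones on $C$ and agrees with $\hat Y$ on the background.

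The determinant inequalities of Fischer and Hadamard give

$$\log\det(I+\hat Y)\le\log\det(I+Y^\circ)+k\log2.$$

Near-optimality of $\hat Y$ then gives $\langle M+\Xi,\,Y^\circ-\hat Y\rangle\le2\lambda k$.

The $C\times C$ block of $Y^\circ-\hat Y$ has nuclear norm at most $2k$. Each of its two off-diagonal blocks is a product of matrices with Frobenius norms $\sqrt k$ and $\sqrt{n-k}$. Hence $\|Y^\circ-\hat Y\|_*\le4\sqrt{kn}$, and

$$m\sum_{l\in C}\|\hat Y_l-\mathbf 1_C\|_1\le\langle M,Y^\circ-\hat Y\rangle\le6\lambda\sqrt{kn}.$$

Some $l\in C$ therefore has $\|\hat Y_l-\mathbf 1_C\|_1\le6(\lambda/m)\sqrt{n/k}\le K/100$. Its starting set differs from $C$ in at most $k/50$ nodes, and Lemma 4 gives $D_l=C$. ∎

## References

Abbe, E., Fan, J., Wang, K., and Zhong, Y. Entrywise eigenvector analysis of random matrices with low expected rank. *Annals of Statistics*, 2020.

Ailon, N., Chen, Y., and Xu, H. Breaking the small cluster barrier of graph clustering. In *ICML*, 2013.

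Bandeira, A. S. and van Handel, R. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 2016.

Błasiok, J., Buhai, R.-D., Kothari, P. K., and Steurer, D. Semirandom planted clique and the restricted isometry property. In *FOCS*, 2024.

Buhai, R.-D., Kothari, P. K., and Steurer, D. Algorithms approaching the threshold for semi-random planted clique. In *STOC*, 2023.

Cai, T. T. and Li, X. Robust and computationally feasible community detection in the presence of arbitrary outlier nodes. *Annals of Statistics*, 2015.

Charikar, M., Steinhardt, J., and Valiant, G. Learning from untrusted data. In *STOC*, 2017.

Chen, Y., Lim, S. H., and Xu, H. Weighted graph clustering with non-uniform uncertainties. In *ICML*, 2014.

Chen, Y. and Xu, J. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *JMLR*, 2016.

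Christiano, P. Online local learning via semidefinite programming. In *STOC*, 2014.

Diakonikolas, I., Kamath, G., Kane, D. M., Li, J., Moitra, A., and Stewart, A. Being robust (in high dimensions) can be practical. In *ICML*, 2017.

Feige, U. and Kilian, J. Heuristics for semirandom graph problems. *Journal of Computer and System Sciences*, 2001.

Freedman, D. A. On tail probabilities for martingales. *Annals of Probability*, 1975.

Guédon, O. and Vershynin, R. Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*, 2016.

Guo, S., Fang, E. X., and Lu, J. Tightness and error exponents of SDP with logarithmically many communities. arXiv:2610.09303, 2026.

Klein, T. and Rio, E. Concentration around the mean for maxima of empirical processes. *Annals of Probability*, 2005.

Lim, S. H., Chen, Y., and Xu, H. Clustering from general pairwise observations with applications to time-varying graphs. *JMLR*, 2017.

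Mukherjee, C. S., Peng, P., and Zhang, J. Recovering unbalanced communities in the stochastic block model with application to clustering with a faulty oracle. In *NeurIPS*, 2023.

Schramm, T. and Wein, A. S. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 2022.

Steinhardt, J., Charikar, M., and Valiant, G. Resilience: A criterion for learning in the presence of arbitrary outliers. In *ITCS*, 2018.

Zurek, M. and Chen, Y. Gap-free clustering: Sensitivity and robustness of SDP. In *COLT*, 2024.
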